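\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,latexsym}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\AAA}{{\mathcal A}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\www}{\widetilde}
\newcommand{\whh}{\widehat}
\newcommand{\oooo}{\overline}
\newcommand{\paa}{\partial}
\newcommand{\Nch}{N_{\rm ch}}
\newcommand{\Nbr}{N_{\rm br}}
\newcommand{\Nsu}{N_{\rm su}}
\newcommand{\Nfr}{N_{\rm fr}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Gr}{Gr}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
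\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remarks}[lemma]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Chambers of generic finite games]
{Chambers and equilibrium supports of generic finite games
with many players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91A06, 91A10, 14P10}
\keywords{Generic finite games, chambers, best reply maps,
supports of Nash equilibria}

\begin{abstract}
Hertling and Vuji\'c proved that the hypersurfaces attached to a
finite game are smooth and maximally transversal unless the game lies
in an exceptional set of codimension at least one.
This paper determines into how many pieces such a set must cut the
space of games with many players.
Consider $m$ players with $n+1$ pure strategies each, where $n\geq1$
is fixed and $m\to\infty$, and let $d=mn(n+1)^{m-1}$.
The complement of the exceptional set has $m^{(n+o(1))md}$ components.
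The best reply graphs of generic games have $m^{(n+o(1))md}$
topological types, so no other choice of the exceptional set
improves the exponent.
Generic games have $m^{(\mu_n+o(1))md}$ different families of
equilibrium supports, with an explicit constant $\mu_n<n$.
For two strategies, $\mu_1=0.7729...$ is the positive fixed point of
the binary entropy function.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{c1}

Many theorems on Nash equilibria need the hypothesis that the game is
generic. The best known one says that the number of equilibria is then
finite and odd \cite{Wi71}\cite{Ha73}. Hertling and Vuji\'c
\cite{HV24} gave the hypothesis a strong meaning. They compactify the
space $G$ of mixed strategy combinations by a product of real
projective spaces, and they ask for smoothness and transversality of
all indifference hypersurfaces and boundary hyperplanes there.
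Their theorem says that the games which violate this form a
semialgebraic set $\DD$ of codimension at least one in the space $\UU$
of all games of a given format.

So $\DD$ is small. One may hope that it is also simple, or that it
becomes simple if one drops the conditions outside of $G$.
The components of $\UU-\DD$ will be called {\it chambers}. Within a
chamber, the graphs of the best reply maps keep their topological
type. Thus a short list of chambers would give a short classification
of generic games.

We find the length of this list, up to a factor $1+o(1)$ in the
exponent, for $m$ players with $n+1$ pure strategies each.
Throughout, $n\geq 1$ is fixed and $m$ tends to infinity.
The best reply maps depend on $d=mn(n+1)^{m-1}$ differences of
utilities. The main result is Theorem \ref{t3.1}.
By its part (a), the number of chambers and the number of topological
types are both
$$m^{(n+o(1))md}.$$
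Every exceptional set which guarantees transversality on $G$ alone
has to separate the types. So with respect to this count, the set
$\DD$ in \cite{HV24} is asymptotically optimal, and the conditions
outside of $G$ cost nothing.

Part (b) treats a much coarser invariant, the family of those supports
which carry a Nash equilibrium. Generic games have
$$m^{(\mu_n+o(1))md}$$
such families. The constant $\mu_n<n$ is given in \eqref{3.1}.
For $n=1$ it is $0.7729...$. The lower bound holds in a strong form.
There is a set of $(\mu_n-o(1))\,md\log_2m$ supports such that one can
decide for each of them independently whether it shall carry an
equilibrium, although a game has only $d$ relevant parameters.
This gives a lower bound for every exceptional set which merely
guarantees that all equilibria are regular
(Corollary \ref{t3.2}).

The upper bounds combine a B\'ezout estimate with a theorem of Milnor
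\cite{Mi64}. The main work lies in the lower bounds. We store a number
with many digits in almost each of the $d$ parameters, and we read it
off from the equilibria. Two devices make this possible with only
$o(m)$ auxiliary players. The first one uses symmetric polynomials to
let almost all players react to a polynomial of degree $m^{1-o(1)}$ in
their {\it own} mixed strategies. The second one places many different
games on different faces of $G$ and lets them share almost all
parameters.

The complex geometry of degenerate games has been studied by
Abo, Portakal and Sodomaco \cite{APS25}. Neuhaus, Portakal, Sodomaco
and Tung \cite{NPST26} computed the degree of the discriminant of the
totally mixed equilibria. A degree bounds the number of chambers only
from above. On the real side, the maximal number of totally mixed
equilibria is known \cite{MM97}, and the maximal number of all
equilibria is known for a few small formats, see \cite{KKV27}.
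The best replies to pure strategy combinations give the obvious lower
bound $(n+1)^{d/n}$ for the number of types. Our exponent is larger by
a factor of order $m\log m$. We know no earlier asymptotic result for
the numbers in Theorem \ref{t3.1}.

Several ideas come from elsewhere. The counting of configurations
through components of real algebraic sets is due to Warren \cite{Wa68},
Goodman and Pollack \cite{GP86} and Alon \cite{Al86}.
Auxiliary players whose indifference enforces polynomial equations
occur in the universality theorems of Datta \cite{Da03} and of
Vigeral and Viossat \cite{VV16}. There each variable has auxiliary
players of its own, which would be too many for us.
Reading single digits of a real parameter is a known way to bound the
VC dimension of neural networks from below \cite{BMM98}.

The definitions are in section \ref{c2}, and the results are stated in
section \ref{c3}. Section \ref{c4} collects some tools.
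The upper bounds are proved in section \ref{c5}.
Section \ref{c6} contains the construction, and section \ref{c7}
derives the lower bounds from it.

\section{Generic games and their types}\label{c2}

In the whole paper $n\in\N=\{1,2,...\}$ is fixed, and $\log$ is the
logarithm to the base $2$. The symbols $O$, $o$ and $\sim$ refer to
$m\to\infty$, with constants which may depend on $n$.

\begin{definition}\label{t2.1}
(a) The set of players is $\AAA=\{1,...,m\}$. Each of them has the set
$J_0=\{0\}\cup J$ of pure strategies, where $J=\{1,...,n\}$.
Let $\Delta\subset\R^{n+1}$ be the standard simplex, with vertices
$e_0,...,e_n$. The space of mixed strategy combinations is
$G=\Delta^m$. We write $g=(g^1,...,g^m)$ and
$g^i=(g^i_0,...,g^i_n)$. A function on a product of copies of $\Delta$
is {\it multi affine} if it is affine linear in each factor. Its
values at the vertices are arbitrary and determine it. It extends
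uniquely to a multilinear form.

\medskip
(b) A {\it game} $U$ is a tuple of multi affine functions $u^i_t$ on
$G$, for $i\in\AAA$ and $t\in J_0$, such that $u^i_t$ does not depend
on $g^i$. Here $u^i_t(g)$ is the expected utility of player $i$ if he
plays $t$. The games form a vector space $\UU$. The differences
$u^i_t-u^i_0$ form a quotient space of dimension
$$d:=mn(n+1)^{m-1}.$$

\medskip
(c) Let $\supp(g^i)=\{t\,|\,g^i_t\neq0\}$. The graph of the best reply
map $r^i$ of player $i$ is
$$\Gr(r^i)=\{g\in G\,|\,u^i_t(g)=\max_su^i_s(g)
\textup{ for all }t\in\supp(g^i)\}.$$
The {\it Nash equilibria} are the points of $\bigcap_i\Gr(r^i)$.

\medskip
(d) A {\it support} is a tuple $T=(T^i)$ of nonempty subsets of $J_0$.
It corresponds to a face of $G$ of dimension
$\dim T:=\sum_i(|T^i|-1)$. The {\it indifference equations} of player
$i$ for $T^i$ are
\begin{equation}\label{2.1}
u^i_t-u^i_{\min T^i}=0\quad\textup{for }t\in T^i-\{\min T^i\}.
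\end{equation}
An equilibrium with support $T$ is {\it regular} if at this point each
strategy outside of $T^i$ is strictly worse for player $i$ than those
in $T^i$, and if the Jacobian of all equations \eqref{2.1} along the
face is invertible.
\end{definition}

The space $G$ lies in an affine chart of $(\P^n\R)^m$. On this product
consider the linear forms $g^i_0,...,g^i_n$ and $g^i_0+...+g^i_n$
and the multilinear forms $u^i_s-u^i_t$ with $s<t$.
A set of such forms is {\it good} if, for each $i$, the pairs
$\{s,t\}$ of the forms $u^i_s-u^i_t$ in it are the edges of a forest.
Let $\DD\subset\UU$ consist of the games for which some good set has a
common zero in $(\P^n\R)^m$ at which the differentials (in an affine
chart) are linearly dependent. This is the set constructed in
\cite[section 5]{HV24}. It is closed because $(\P^n\R)^m$ is compact.

\begin{theorem}\label{t2.2}
\cite[Theorem 3.1 and Corollary 5.2]{HV24}
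The set $\DD$ is semialgebraic and has codimension at least one.
\end{theorem}

The games in $\UU-\DD$ are called {\it generic}. A game is
{\it transversal on $G$} if the differentials of each good set are
independent at its common zeros in $G$. This is a weaker condition,
and it is open, too.

\begin{definition}\label{t2.3}
(a) A {\it chamber} is a component of $\UU-\DD$. The number of chambers
is $\Nch(m,n)$.

\medskip
(b) Two games have the same {\it best reply type} if some homeomorphism
of $G$ maps each face to itself and maps, for each $i$, the graph
$\Gr(r^i)$ of the first game to that of the second game.
The number of best reply types of generic games is $\Nbr(m,n)$.

\medskip
(c) Let $\Sigma(U)$ be the family of the supports of the Nash
equilibria of $U$. The number of families $\Sigma(U)$ with $U$ generic
is $\Nsu(m,n)$.

\medskip
(d) A set $\Sigma$ of supports is {\it free} if each subset of $\Sigma$
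equals $\Sigma\cap\Sigma(U)$ for some generic $U$. The maximal size of
a free set is $\Nfr(m,n)$.
\end{definition}

So $\Nfr$ is the VC dimension of the system of all families
$\Sigma(U)$ of generic games. We have
\begin{equation}\label{2.2}
2^{\Nfr}\leq\Nsu\leq\Nbr\leq\Nch.
\end{equation}
The first two inequalities are clear. The last one will follow from
Lemma \ref{t4.3}.

\section{The number of generic games}\label{c3}

Define
\begin{equation}\label{3.1}
\begin{split}
p_n(z)&:=\sum_{\emptyset\neq T\subset J_0}z^{|T|-1}
=\frac{(1+z)^{n+1}-1}{z},\\
\mu_n&:=\min_{z>1}\frac{\log p_n(z)-\log(n+1)}{\log z}.
\end{split}
\end{equation}
The last quotient is positive. It tends to $\infty$ for $z\to1$, and it
tends to $n$ from below for $z\to\infty$. Hence the minimum exists,
and $0<\mu_n<n$. Lemma \ref{t4.5} will show its meaning: $\mu_nm$ is
approximately the largest dimension such that $G$ has as many faces of
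at least this dimension as it has vertices.

\begin{theorem}\label{t3.1}
Fix $n\geq1$, let $m\to\infty$, and let $d=mn(n+1)^{m-1}$.

(a) The numbers of chambers and of best reply types satisfy
$$\log\Nch(m,n)\sim\log\Nbr(m,n)\sim n\cdot d\,m\log m.$$

(b) The number of families of equilibrium supports and the maximal
size of a free set satisfy
$$\log\Nsu(m,n)\sim\Nfr(m,n)\sim\mu_n\cdot d\,m\log m.$$
\end{theorem}

The constant $\mu_1=0.7729...$ is the positive solution of
$$\mu=-\mu\log\mu-(1-\mu)\log(1-\mu),$$
and $\mu_2=1.640...$. So for two strategies per player, the two lines
in the theorem are asymptotic to $m^22^{m-1}\log m$ and to
$0.7729...\cdot m^22^{m-1}\log m$.

The next corollary says how far Theorem \ref{t2.2} can be improved by
another choice of the exceptional set. Its part (c) shows that small
integer utilities miss most generic games.

\begin{corollary}\label{t3.2}
Fix $n\geq1$ and $\delta>0$, and let $m$ be sufficiently large.
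Let $\DD'\subset\UU$ be any subset with dense complement.

(a) If all games in $\UU-\DD'$ are transversal on $G$, then $\UU-\DD'$
has at least $m^{(n-\delta)md}$ components.

(b) If all equilibria of all games in $\UU-\DD'$ are regular, then
$\UU-\DD'$ has at least $m^{(\mu_n-\delta)md}$ components.

(c) The generic games with integer utilities of absolute value at most
$m^{(n-\delta)m}$ represent only a fraction $o(1)$ of the $\Nbr(m,n)$
best reply types.
\end{corollary}

The corollary is proved at the end of section \ref{c7}.

\section{Stability, isotopy and counting}\label{c4}

We start with two consequences of the implicit function theorem.
Let $Y$ be a real affine space with a compact subset $Y^+$, and let
$F:\Delta^k\times Y\to\R^{\dim Y}$ be a polynomial map. We call $F$
{\it uniquely solvable} with solution $y:\Delta^k\to Y$ if $y$ is
$C^1$, if $F=0$ and $\paa F/\paa y$ is invertible on the graph of $y$,
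and if $F$ has no further zeros in $\Delta^k\times Y^+$.
The graph may leave $\Delta^k\times Y^+$.

\begin{lemma}\label{t4.1}
Among the polynomial maps of bounded degree, the uniquely solvable ones
form an open set. If $F'$ tends to a uniquely solvable $F$ with
solution $y$, then $F'$ has a solution which tends to $y$ in the
$C^1$-norm.
\end{lemma}

{\bf Proof:}
The graph of $y$ is compact. By the implicit function theorem with
parameters, it has a tubular neighborhood in which the zeros of each
$F'$ near $F$ form the graph of a map which is $C^1$-close to $y$.
On the rest of $\Delta^k\times Y^+$, $|F|$ is bounded away from $0$.
\hfill$\Box$

\medskip
A {\it payoff system} on $\Delta^k$ is a tuple $u$ of $C^1$-functions
$u^b_t:\Delta^k\to\R$ for $b\in\{1,...,k\}$ and $t\in J_0$.
In contrast to a game, $u^b_t(x)$ may depend on $x^b$.
Equilibria and regular equilibria are defined by the conditions in
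Definition \ref{t2.1} (c) and (d). The set $\NN(u)$ of equilibria is
compact.

\begin{lemma}\label{t4.2}
Let $Z$ be a finite set of regular equilibria of a payoff system $u$.
Then $\NN(u)-Z$ is compact. Let $O$ be a neighborhood of it.
If $\www u$ is sufficiently $C^1$-close to $u$, then near each $z\in Z$
it has exactly one equilibrium. This equilibrium has the support of $z$
and tends to $z$ for $\www u\to u$. All other equilibria of $\www u$
lie in $O$.
\end{lemma}

{\bf Proof:}
Near $z$, the positive coordinates of $z$ stay positive, and the unused
strategies stay strictly worse. So the equilibria of $\www u$ near $z$
are the solutions of the indifference equations in the face of $z$.
The implicit function theorem gives exactly one. In particular, $z$ is
isolated in $\NN(u)$. The last claim holds because a limit of
equilibria for $\www u\to u$ lies in $\NN(u)$.
\hfill$\Box$

\begin{lemma}\label{t4.3}
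The best reply type is locally constant on the set of games which are
transversal on $G$.
\end{lemma}

{\bf Proof:}
Let $U_\tau$, $\tau\in[0,1]$, be a segment in this open set. Consider
the functions $g^i_t$ and $u^i_s-u^i_t$ as functions of $(g,\tau)$,
with $g$ in the affine hull of $G$.
Fix a point of $G\times[0,1]$. For each $i$, equality of $u^i_s$ and
$u^i_t$ at this point is an equivalence relation on $J_0$. Choose a
spanning tree in each class. The differences along the edges and the
vanishing coordinates $g^i_t$ form a good set. So near the point there
is a vector field $\paa_\tau+\xi$, with $\xi$ in the direction of $g$,
which annihilates them. Then it annihilates all our functions which
vanish at the point, since these are linear combinations of them with
constant coefficients. Shrink the neighborhood so that the other
functions have no zeros in it.

Glue finitely many of these fields with a partition of unity.
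The resulting field annihilates each function in a neighborhood of its
zero set. Therefore its flow preserves the sign ($+$, $0$ or $-$) of
each function. It gives a homeomorphism from $G\times\{0\}$ to
$G\times\{1\}$. The signs determine the faces and the graphs
$\Gr(r^i)$.
\hfill$\Box$

\medskip
The upper bounds rest on the following two classical results.

\begin{theorem}\label{t4.4}
(a) (B\'ezout's inequality \cite[Example 12.3.1]{Fu98})
The intersection of an irreducible complex projective variety of degree
$\delta$ with a linear subspace has at most $\delta$ irreducible
components.

(b) (\cite[Theorem 2]{Mi64}) A subset of $\R^N$ which is defined by
polynomial equations of degree at most $\delta$ has at most
$\delta(2\delta-1)^{N-1}$ connected components.
\end{theorem}

The last lemma explains the constant $\mu_n$.

\begin{lemma}\label{t4.5}
Consider supports for $k$ players.

(a) At most $(n+1)^k$ supports have dimension at least $\mu_nk$.

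(b) Let $\delta>0$, and let $k$ be sufficiently large. Then there is an
injective map $\Phi$ from $J_0^k$ to the set of supports of dimension
at least $(\mu_n-\delta)k$ with $v_b\in\Phi(v)^b$ for all $v$ and $b$.
\end{lemma}

{\bf Proof:}
(a) Let the minimum in \eqref{3.1} be attained at $z_0$. Then
$\sum_Tz_0^{\dim T}=p_n(z_0)^k=(n+1)^kz_0^{\mu_nk}$.

(b) The function $\psi(t)=\ln p_n(e^t)$ is strictly convex. For $t>0$
we have $\psi(t)\geq\ln(n+1)+\mu_nt$, with equality at $t_0=\ln z_0$.
Thus $\psi'(t_0)=\mu_n$. Choose $t\in(0,t_0)$ with
$\mu_n-\delta<\psi'(t)<\mu_n$. Give a nonempty set $T^b\subset J_0$
the probability $e^{t(|T^b|-1)-\psi(t)}$. Then $|T^b|-1$ has mean
$\psi'(t)$, and the entropy is $\psi(t)-t\psi'(t)>\ln(n+1)$.
Choose $T^1,...,T^k$ independently. By the law of large numbers, with
probability at least $\frac12$ the outcome has dimension at least
$(\mu_n-\delta)k$ and has itself probability at most
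$\frac12(n+1)^{-k}$. So there are at least $(n+1)^k$ supports of
dimension at least $(\mu_n-\delta)k$.

Let each of them spread the weight $1$ evenly over the vertices of its
face. By symmetry all $(n+1)^k$ vertices receive the same weight, which
is therefore at least $1$. Hence any $p$ vertices together lie in at
least $p$ of these faces. Hall's marriage theorem gives $\Phi$.
\hfill$\Box$

\section{Proof of the upper bounds}\label{c5}

In this section a game is identified with its tuple of differences in
$\R^d$. This does not change any of the numbers to be estimated.

Consider pairs $(L,R)$ of the following kind. $L=\prod_iL^i$ is a
product of nonempty subspaces $L^i\subset\P^n\C$, each of which is cut
out by some of the $n+2$ linear forms of player $i$.
$R=\{f_1,...,f_c\}$ is a good set of differences $u^i_s-u^i_t$, with
$1\leq c\leq mn$. There are $2^{O(m)}$ such pairs.
Let $\DD(L,R)\subset\C^d$ be the set of complex games for which
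$f_1|_L,...,f_c|_L$ have a common zero with dependent differentials.
For $0\leq k\leq mn$ let $\DD_k\subset\R^d$ be the set of real points
of the union of all $\DD(L,R)$ with $\dim L\leq k$.
The linear forms alone are independent at their common zeros.
Therefore $\DD\subset\DD_{mn}$.

\begin{lemma}\label{t5.1}
The set $\DD_k$ is a proper algebraic subset of $\R^d$. The logarithm
of the number of components of $\R^d-\DD_k$ is at most
$d\,(k\log m+O(m))$.
\end{lemma}

{\bf Proof:}
Fix $(L,R)$, and put $k_i=\dim L^i$ and $k'=\sum_ik_i\leq k$.
By Euler's identity, $U\in\DD(L,R)$ holds if and only if there are
$x\in L$ and $\lambda\in\P^{c-1}\C$ with
\begin{equation}\label{5.1}
f_1(x)=...=f_c(x)=0,\qquad\sum_{j=1}^c\lambda_j\,\paa f_j(x)=0.
\end{equation}
Here $\paa$ runs through the partial derivatives in homogeneous
coordinates on the $L^i$. These equations are homogeneous of degree at
most one in $U$, in $\lambda$ and in each $x^i$. So $\DD(L,R)$ is a
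Zariski closed cone. Since $R$ is good, the linear map
$U\mapsto(f_1(x),...,f_c(x))$ is surjective for each $x$. So the zeros
$(U,x)$ of $(f_1,...,f_c)$ form a manifold. The set $\DD(L,R)$ consists
of the critical values of its projection to $\C^d$. By Sard's theorem
$\DD(L,R)\neq\C^d$.

Let $U$ vary in a generic projective line. Then \eqref{5.1} defines a
linear section of the Segre variety $\P^1\C\times L\times\P^{c-1}\C$.
The degree of this variety is
$$\frac{(k'+c)!}{k'!\,(c-1)!}\cdot\frac{k'!}{k_1!\cdots k_m!}
\leq3^{k'+c}m^{k'}\leq9^{mn}m^k.$$
Each irreducible component of the section lies over a single point of
the line. By Theorem \ref{t4.4} (a), the union of the components of
codimension one of $\DD(L,R)$ has degree at most $9^{mn}m^k$. It is
invariant under complex conjugation, so it has a real equation.

Let $p$ be the product of these equations over all pairs with
$\dim L\leq k$. Then $\deg p\leq2^{O(m)}m^k$, and $\DD_k$ lies in the
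union of $p^{-1}(0)$ and an algebraic set of codimension at least two.
The removal of the latter set does not disconnect a connected open
set. Hence $\R^d-\DD_k$ has at most as many components as
$\R^d-p^{-1}(0)$. This set is homeomorphic to
$\{(U,y)\in\R^{d+1}\,|\,y\,p(U)=1\}$. By Theorem \ref{t4.4} (b), it has
at most $(2\deg p+2)^{d+1}$ components.
\hfill$\Box$

\begin{lemma}\label{t5.2}
Let $T$ be a support with $\dim T\leq k$. The number of equilibria with
support $T$ is locally constant on $\R^d-\DD_k$.
\end{lemma}

{\bf Proof:}
Let $L$ be the product of the projective spans of the sets
$\{e_t\,|\,t\in T^i\}$. Let $R$ be the good set of the $\dim T$ forms
in \eqref{2.1}. Outside of $\DD_k$, the real zeros of $R$ in $L$ are
nondegenerate. As $L$ is compact, they form a finite covering of
$\R^d-\DD_k$. (If $\dim T=0$, the point $L$ is the only zero.)

At none of these zeros does a coordinate $g^i_t$ with $t\in T^i$
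vanish. Otherwise the $\dim T$ forms would have a common zero in a
smaller space $L'$ of dimension $\dim T-1$, where their differentials
are dependent. For the same reason, no difference
$u^i_t-u^i_{\min T^i}$ with $t\notin T^i$ vanishes at one of these
zeros. Thus a zero which moves continuously can neither become nor
cease to be an equilibrium with support $T$.
\hfill$\Box$

\medskip
Each chamber contains a component of $\R^d-\DD_{mn}$. So Lemma
\ref{t5.1} gives
\begin{equation}\label{5.2}
\log\Nch\leq n\,d\,m\log m+O(dm).
\end{equation}
Now let $k=\lfloor\mu_nm\rfloor$. By Lemma \ref{t4.3}, each family
$\Sigma(U)$ of a generic game occurs on an open set, so also outside of
$\DD_k$. There Lemma \ref{t5.2} shows that the component of $U$
determines the supports in $\Sigma(U)$ of dimension at most $k$.
By Lemma \ref{t4.5} (a), there are at most $(n+1)^m=O(d)$ other
supports. Each of them contributes at most a factor $2$. Therefore
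\begin{equation}\label{5.3}
\log\Nsu\leq\mu_n\,d\,m\log m+O(dm).
\end{equation}

\section{Games which contain many payoff systems}\label{c6}

From now on $m$ is large. Let $\ell$ be the power of $2$ with
$m/(\log m)^3\leq\ell<2m/(\log m)^3$, so that $\log\ell\sim\log m$.
Put
$$\nu:=4n\ell+4,\qquad Q:=\{1,...,m^3\}.$$
A function on $\Delta^k$ is {\it separable} if it has the shape
$\sum_{b=1}^k\sum_{t\in J_0}\psi_{b,t}(x^b_t)$ with polynomials
$\psi_{b,t}$ in one variable of degree at most $\nu$.

Both lower bounds will come from the following proposition. The
functions $f_\omega$ in it have together $(1-o(1))d$ coefficients, and
each $f_\omega$ is compared with each of the functions $\Lambda_q$.

\begin{proposition}\label{t6.1}
There are an integer $k\sim m$, a finite set $\Omega$ with
\begin{equation}\label{6.1}
|\Omega|\cdot(n+1)^k\sim d,
\end{equation}
ordered sets $K(\omega)\subset\AAA$ of $k$ players for
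$\omega\in\Omega$, and nonempty sets $T^j(\omega,q)\subset J_0$ for
$\omega\in\Omega$, $q\in Q$ and $j\notin K(\omega)$, such that the
following holds.

Choose polynomials $\varphi_0,...,\varphi_n$ of degree at most $\nu$,
separable functions $\Lambda_q$ ($q\in Q$) and multi affine functions
$f_\omega$ ($\omega\in\Omega$) on $\Delta^k$, and a number $\tau>0$.
Then there is a generic game which has for each $(\omega,q)$ the
following two properties.
\begin{list}{}{}
\item[(i)] There is a function $P$ on $\Delta^k$ with $C^1$-distance
less than $\tau$ from $f_\omega-\Lambda_q$ such that the projection to
the strategies of the players in $K(\omega)$ maps the set
$$X(\omega,q):=\bigcap_{j\notin K(\omega)}
\{g\in\Gr(r^j)\,|\,\supp(g^j)=T^j(\omega,q)\}$$
homeomorphically to $\{x\in\Delta^k\,|\,0<P(x)<1\}$.
\item[(ii)] There is a payoff system $\www u$ on $\Delta^k$ with
$C^1$-distance less than $\tau$ from the system $(\varphi_t(x^b_t))$
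such that a point of $X(\omega,q)$ is a Nash equilibrium if and only
if its image is an equilibrium of $\www u$.
\end{list}
\end{proposition}

The proof needs the numbers
\begin{gather*}
a:=(n+1)\nu+2,\qquad\kappa:=\lceil(\log m)^2\rceil,\\
L:=\lceil\log(nm^4(n+1)^a)\rceil=O(m/(\log m)^3),
\end{gather*}
and a set $\EE\subset\AAA$ of {\it selectors} with $1,2\in\EE$ and
$$|\EE|=2+(2L+2)\cdot10(n+1)\kappa=O(m/\log m).$$
The selectors play a game among themselves. Its equilibria will tell
the other players which {\it mode} $c$ is in force and which part $w$
of their utilities is being read.

\begin{lemma}\label{t6.2}
Let $\CC$ be a set with at most $2^L$ elements. There are a game with
the set $\EE$ of players, a set $\VV$ with $|\VV|\sim(n+1)^{|\EE|}$,
integers $|w|\geq0$ for $w\in\VV$, multi affine functions $\chi_c$
($c\in\CC$) and $\xi_w$ ($w\in\VV$) on $\Delta^\EE$, and points
$g(w,c)\in\Delta^\EE$ with the following properties.
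\begin{list}{}{}
\item[(i)] $g(w,c)$ is a regular equilibrium. It is the only solution
of the indifference equations for its support in the affine hull of
its face.
\item[(ii)] $\chi_c(g(w,c))=1$, and $\chi_{c'}(g(w,c))=0$ for
$c'\neq c$.
\item[(iii)] $\xi_w(g(w,c))>0$, and $\xi_{w'}(g(w,c))=0$ for all
$w'\neq w$ with $|w'|\leq|w|$.
\end{list}
\end{lemma}

{\bf Proof:}
Split $B:=\EE-\{1,2\}$ into groups $B_1,...,B_{2L},B',B''$ of
$10(n+1)\kappa$ players each. Let $\oooo e$ be the barycenter of
$\Delta$. Let $\oooo g$ and $\oooo g''$ be the means of the $g^b$ over
$B$ and over $B''$. Define
\begin{align*}
u^1_t&:=g^2_t-\tfrac12(\oooo e_t+\oooo g''_t),\qquad
u^2_t:=g^1_t-\tfrac12(\oooo e_t+\oooo g_t),\\
u^b_t&:=|B|\,(2g^1_t-\oooo e_t)-\sum_{b'\in B-\{b\}}g^{b'}_t
\qquad\textup{for }b\in B.
\end{align*}
Consider a support with $T^1=T^2=J_0$ and arbitrary $T^b$ for $b\in B$.
We have $\sum_tu^1_t=\sum_tu^2_t=0$. So the indifference equations of
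the players $1$ and $2$ say
\begin{equation}\label{6.2}
g^1=\tfrac12(\oooo e+\oooo g),\qquad g^2=\tfrac12(\oooo e+\oooo g'').
\end{equation}
Then $u^b_t=g^b_t$. So the equations of $b$ say that $g^b$ is the
uniform distribution on $T^b$, and his unused strategies are strictly
worse. The equations are affine linear and have a unique solution,
so their Jacobian is invertible. This shows (i) for all such supports.
It remains to choose the $T^b$.

Call $v\in J_0^B$ {\it typical} if in each group the number of entries
$0$ and the number of entries $1$ lie in $[9\kappa,11\kappa]$.
By Chernoff's inequality, the fraction of the other $v$ is at most
$4(2L+2)e^{-\kappa/30}=o(1)$. Let $\VV$ be the set of triples
$w=(v,s',s'')$ with $v$ typical and $s',s''\in J_0$, and let
$|w|:=\sum_bv_b$. As $\binom{2L}{L}\geq2^L$, we can identify the
elements of $\CC$ with distinct words $(c_1,...,c_{2L})\in\{0,1\}^{2L}$
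with exactly $L$ entries $1$.

Given $(w,c)$, start with $T^b=\{v_b\}$ for all $b\in B$ and make the
following changes. Let $n_l$ be the number of $b\in B_l$ with $v_b=1$.
In $B_l$, give the support $\{0,1\}$ to the first
$2(11\kappa-n_l)+c_l$ players with $v_b=0$. This number lies between
$0$ and $4\kappa+1\leq9\kappa$. In $B'$, give the support $\{0,s'\}$ to
the first player with $v_b=0$. Do the same in $B''$ with $\{0,s''\}$.
Let $g(w,c)$ be the equilibrium with these supports.

At $g(w,c)$ we have $2\sum_{b\in B_l}g^b_1-22\kappa=c_l$. All words
have the same number of entries $1$. Therefore (ii) holds for
$$\chi_c:=\prod_{l:\,c_l=1}
\Bigl(2\sum_{b\in B_l}g^b_1-22\kappa\Bigr).$$
For the same reason, the number of changes in $B_1\cup...\cup B_{2L}$
does not depend on $c$. So by \eqref{6.2} the strategies $g^1$ and
$g^2$ in $g(w,c)$ do not depend on $c$. For fixed $v$ they are, up to
constant summands,
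$$\frac{e_{s'}+e_{s''}}{4|B|}\qquad\textup{and}\qquad
\frac{e_{s''}}{4|B''|}.$$
Thus $g^2$ runs through $n+1$ affinely independent points if $s''$
varies. So does $g^1$ if $s''$ is fixed and $s'$ varies. Hence there is
a product $\zeta_w(g^1,g^2)$ of an affine linear function of $g^1$ and
one of $g^2$ which has the value $1$ at the pair $(g^1,g^2)$ of $w$ and
the value $0$ at the pairs of the other triples with the same $v$. Put
$$\xi_w:=\zeta_w(g^1,g^2)\prod_{b\in B}g^b_{v_b}.$$
Then $\xi_w(g(w,c))>0$. Let $w'\neq w$ have the first entry $v'$, and
let $|w'|\leq|w|$. If $v'=v$, then $\zeta_{w'}$ vanishes at $g(w,c)$.
If $v'\neq v$, then $v'_b<v_b=\min T^b$ for some $b$, and the factor
$g^b_{v'_b}$ vanishes. This proves (iii).
\hfill$\Box$

\medskip
{\bf Proof of Proposition \ref{t6.1}:}

{\it Step 1: The index sets.}
Put $\MM:=\AAA-\EE$ and $k:=|\MM|-a-1\sim m$. For each $i\in\MM$ fix a
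splitting of $\MM-\{i\}$ into $k$ {\it main players} and $a$
{\it registers}. In all formulas which belong to $i$, their strategies
are called $x=(x^1,...,x^k)$ and $y=(y^0,...,y^{a-1})$. Define
$$R(y):=\sum_{l=0}^{a-1}\Bigl(y^l_1-\frac1{n+1}\Bigr).$$
A multi affine function which vanishes at all interior points of
$\Delta^a$ with $R=0$ is divisible by $R$. The quotient is constant,
because $R$ has degree one in each $y^l$. So the evaluations at these
points span a space of dimension $(n+1)^a-1$. Hence there are interior
points $o_\alpha\in\Delta^a$ and multi affine functions $\theta_\alpha$,
for $1\leq\alpha\leq(n+1)^a-1$, with
$$R(o_\alpha)=0,\qquad\theta_\beta(o_\alpha)=\delta_{\alpha\beta}.$$

Let $\CC$ be the set of tuples $c=(i,s,\alpha,q)$ with $i\in\MM$,
$s\in J$, $\alpha$ as above and $q\in Q$. It has at most $2^L$
elements. Apply Lemma \ref{t6.2}. Let $\Omega$ be the set of tuples
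$\omega=(w,i,s,\alpha)$ with $w\in\VV$. Then
$$|\Omega|(n+1)^k\sim|\MM|\,n\,(n+1)^{|\EE|+a+k}\sim d.$$
Let $K(\omega)$ be the set of main players which belongs to $i$.
Let $T^j(\omega,q)$ be $\{0,s\}$ for $j=i$, let it be $J_0$ for the
registers, and let it be the support of $j$ in $g(w,c)$ for $j\in\EE$.
Here $c=(i,s,\alpha,q)$.

\medskip
{\it Step 2: The utilities in one mode.}
Fix $c=(i,s,\alpha,q)$ and a small $\varepsilon>0$. The {\it content}
of register $l$ is the affine linear function
$$H_l:=(y^l_1-o^l_{\alpha,1})/\varepsilon.$$
Label the registers $1,...,a-2$ by the pairs
$(t,j)\in J_0\times\{1,...,\nu\}$ in lexicographic order. Write
$H_{t,j}$ for their contents, and put $H_{t,0}:=1$.

Let $x_t=(x^1_t,...,x^k_t)$, and let $x_t^{-b}$ be this tuple without
the entry $x^b_t$. Denote the elementary and the complete symmetric
polynomials by $\sigma_l$ and $h_l$. The generating function of the
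$h_l(x_t)$ is $\prod_b(1-x^b_tz)^{-1}$. Multiply it by
$\prod_{b'}(1-x^{b'}_tz)$, once with and once without the factor for
$b'=b$. This gives for $j\geq1$
\begin{align}
h_j(x_t)&=\sum_{l=1}^j(-1)^{l-1}\sigma_l(x_t)\,h_{j-l}(x_t),
\label{6.3}\\
(x^b_t)^j&=\sum_{l=0}^j(-1)^l\sigma_l(x_t^{-b})\,h_{j-l}(x_t).
\label{6.4}
\end{align}
For a polynomial $\psi(z)=\sum_{j=0}^\nu\psi_jz^j$ define
$$\psi[b,t]:=\sum_{j=0}^\nu\psi_j\sum_{l=0}^j(-1)^l
\sigma_l(x_t^{-b})\,H_{t,j-l}.$$
This function is multi affine and {\it does not depend on $x^b$}. But
by \eqref{6.4} it equals $\psi(x^b_t)$ wherever $H_{t,j}=h_j(x_t)$ for
all $j$. Let $\whh\Lambda_q$ arise from $\Lambda_q$ by replacing each
summand $\psi_{b,t}(x^b_t)$ by $\psi_{b,t}[b,t]$.
Each register gets a multi affine {\it target},
\begin{gather*}
\whh H_0:=0,\qquad
\whh H_{t,j}:=\sum_{l=1}^j(-1)^{l-1}\sigma_l(x_t)\,H_{t,j-l},\\
\whh H_{a-1}:=g^i_s+\whh\Lambda_q-\sum_{l=1}^{a-2}H_l.
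\end{gather*}
Among the registers, $\whh H_l$ involves only those with numbers in
$\{1,...,l-1\}$.

Now define functions $I^{c,j}_t$ for $j\in\MM$ and $t\in J_0$.
For $j=i$, let $I^{c,j}_t$ be $0$ if $t\in\{0,s\}$ and $-1$ otherwise.
If $j$ is the main player $b$, let $I^{c,j}_t:=\varphi_t[b,t]$.
If $j$ is the register $l+1$ (modulo $a$), let $I^{c,j}_t$ be the
coordinate $t$ of the vector
\begin{equation}\label{6.5}
y^l-o^l_\alpha-\varepsilon\whh H_l\cdot(e_1-e_0).
\end{equation}
In all cases $I^{c,j}_t$ is a multi affine function of the strategies
of the players in $\MM-\{j\}$.

\medskip
{\it Step 3: The game.}
For $w\in\VV$ and $i\in\MM$ put $D^{w,i}_0:=0$ and
$$D^{w,i}_s:=\sum_\beta\theta_\beta(y)\,f_{(w,i,s,\beta)}(x)
-\frac{R(y)}{\varepsilon}\qquad\textup{for }s\in J.$$
These are multi affine functions of the strategies of the players in
$\MM-\{i\}$. The selectors get the utilities from Lemma \ref{t6.2}.
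A player $j\in\MM$ gets, with a small $\eta>0$,
\begin{equation}\label{6.6}
u^j_t:=\sum_{c\in\CC}\chi_c\cdot I^{c,j}_t
+\sum_{w\in\VV}\eta^{1+|w|}\,\xi_w\cdot D^{w,j}_t.
\end{equation}
The functions $\chi_c$ and $\xi_w$ involve only the selectors. So
\eqref{6.6} defines a game. We will choose first $\varepsilon$ and then
$\eta$. There are only finitely many pairs $(\omega,q)$, so it is enough
to treat one of them.

\medskip
{\it Step 4: The limit equations.}
Fix $\omega=(w,i,s,\alpha)$ and $q$, and let $c=(i,s,\alpha,q)$.
Consider the indifference equations of all players $j\notin K(\omega)$
for the sets $T^j(\omega,q)$. The parameter is $x\in\Delta^k$.
The unknowns are the strategies of these players. They vary in the
affine hull $Y$ of the face $Y^+$ which is given by the
$T^j(\omega,q)$.

The equations of the selectors involve only the selectors. Their only
solution is $g(w,c)$, and it has an invertible Jacobian. Insert it into
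\eqref{6.6}. Lemma \ref{t6.2} (ii) and (iii) give
\begin{align}
u^j_t&=I^{c,j}_t+O(\eta)\qquad\textup{for }j\in\MM,\label{6.7}\\
u^i_s-u^i_0&=\eta^{1+|w|}\,\xi_w(g(w,c))\cdot
\bigl(D^{w,i}_s+O(\eta)\bigr).\label{6.8}
\end{align}
Here $O(\eta)$ refers to the coefficients, for fixed $m$ and
$\varepsilon$. Divide the equation of player $i$ by the positive
constant in \eqref{6.8}, and let $\eta\to0$. The coordinates of the
vector \eqref{6.5} have the sum $0$. So the limit equations say that all
vectors \eqref{6.5} vanish and that $D^{w,i}_s=0$. Their unknowns are
$y$ and $p:=g^i_s$.

For given $x$ and $p$, the equations of the registers are triangular
in $y$, with identity matrices on the diagonal of the Jacobian.
By \eqref{6.3} and \eqref{6.4}, their unique solution is
$y^l=o^l_\alpha+\varepsilon H_l\cdot(e_1-e_0)$ with
$$H_0=0,\qquad H_{t,j}=h_j(x_t),\qquad
H_{a-1}=p+\Lambda_q(x)-\sum_{t\in J_0}\sum_{j=1}^\nu h_j(x_t).$$
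These contents do not depend on $\varepsilon$, and only the last one
depends on $p$. We obtain
$R(y)/\varepsilon=\sum_lH_l=p+\Lambda_q(x)$. The remaining equation
$D^{w,i}_s=0$ becomes
$$f_\omega(x)-\Lambda_q(x)-p+\varepsilon\,(A_1+pA_2)=0,$$
where $A_1$ and $A_2$ are polynomials in $x$ and $\varepsilon$.
For small $\varepsilon$, the coefficient of $p$ has no zero on
$\Delta^k$. So the limit equations are uniquely solvable.
For $\varepsilon\to0$ their solution $p(x)$ tends to
$f_\omega-\Lambda_q$ in the $C^1$-norm, and $y(x)$ tends uniformly to
the interior point $o_\alpha$.
Fix $\varepsilon$ so small that the first distance is less than $\tau$
and that $y(x)$ is an interior point for all $x$. Along the solution,
$\varphi_t[b,t]$ equals $\varphi_t(x^b_t)$.

\medskip
{\it Step 5: Perturbation.}
Choose $\eta$ small. By Lemma \ref{t4.1}, the equations of the registers
and of player $i$ are still uniquely solvable, with a $C^1$-close
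solution. Adding the equations of the selectors makes the Jacobian block
triangular. So the full system from the beginning of Step 4 is uniquely
solvable. Let $P(x)$ be the coordinate $g^i_s$ of its solution, and let
$\www u^b_t(x)$ be the utilities of the main players along the solution.
By Step 4, \eqref{6.7} and Lemma \ref{t6.2} (i), the following holds on
all of $\Delta^k$.
\begin{list}{}{}
\item[--] $P$ and $\www u$ satisfy the estimates in the proposition.
\item[--] For $j\notin K(\omega)\cup\{i\}$, the coordinates $g^j_t$
with $t\in T^j(\omega,q)$ are positive.
\item[--] For $j\notin K(\omega)$, the strategies outside of
$T^j(\omega,q)$ are strictly worse than those inside.
\end{list}
By Lemma \ref{t4.1}, the unique solvability and these three statements
persist under all small changes of the game in $\UU$. By Theorem
\ref{t2.2}, we can therefore make the game generic.

Now $X(\omega,q)$ is the part of the graph of the solution on which
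player $i$ has the support $\{0,s\}$, that is, on which $0<P<1$.
This is (i). At a point of $X(\omega,q)$, all players outside of
$K(\omega)$ play best replies. The players in $K(\omega)$ do so if and
only if $x$ is an equilibrium of $\www u$. This is (ii).
\hfill$\Box$

\section{Proof of the lower bounds}\label{c7}

We keep the notations of Proposition \ref{t6.1}. For $v\in J_0^k$ let
$e_v$ be the vertex $(e_{v_1},...,e_{v_k})$ of $\Delta^k$. In both
proofs, the payoff system has a large cluster of equilibria near each
$e_v$, and the value $f_\omega(e_v)$ decides which of them survive.

\medskip
{\bf Proof of Theorem \ref{t3.1} (a):}
By \eqref{2.2} and \eqref{5.2}, only a lower bound for $\Nbr$ is
missing. For a small $\rho>0$ put
$$\Gamma:=\{j\rho,\ 1-(n\ell+j)\rho\,|\,1\leq j\leq\ell\},\qquad
\pi(z):=\prod_{\gamma\in\Gamma}(z-\gamma).$$
Choose $\varphi_0:=0$ and $\varphi_t:=\pi$ for $t\in J$. The
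indifference equations for the full support say $x^b_t\in\Gamma$ for
all $b$ and all $t\in J$. Their solutions in $\Delta^k$ form the
disjoint union of sets $Z_v$ for $v\in J_0^k$. Here $Z_v$ consists of
the $M:=\ell^{nk}$ points with
$$x^b_t=\begin{cases}j_{b,t}\,\rho&\textup{if }t\neq v_b,\\
1-(n\ell+j_{b,t})\rho&\textup{if }t=v_b,\end{cases}
\qquad t\in J,\quad 1\leq j_{b,t}\leq\ell.$$
All these points have $x^b_0>0$, and they are nondegenerate solutions.
So the equilibria with full support of a $C^1$-close payoff system are
in bijection with them and close to them.

Let the weights $w_{b,t}$, for $1\leq b\leq k$ and $t\in J$, run through
$1,\ell,...,\ell^{nk-1}$. Define the separable function
$$\Lambda(x):=\frac1\rho\sum_{b=1}^k\sum_{t\in J}
w_{b,t}\,x^b_t(1-x^b_t)\geq0.$$
For $\rho\to0$, its value at the point of $Z_v$ with the indices
$j_{b,t}$ tends to $\sum w_{b,t}j_{b,t}$ plus a nonnegative integer
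which depends only on $v$. So these limits are $M$ consecutive integers
$c_v+1,...,c_v+M$ with $c_v\geq0$. Put $\Theta:=\max_vc_v+M+1$.

Choose arbitrary numbers $M_{\omega,v}\in\{1,...,M\}$. Let $F_\omega$
be the multi affine function with
$F_\omega(e_v)=c_v+M_{\omega,v}+\frac12$. The function $\Lambda$
increases along the segment from $e_v$ to a point of $Z_v$, and
$F_\omega$ varies on it by an amount which tends to $0$ with $\rho$.
So for small $\rho$ the following holds.
\begin{list}{}{}
\item[(1)] For $M_{\omega,v}$ points $x\in Z_v$, we have
$F_\omega-\Lambda\geq\frac14$ on the whole segment from $e_v$ to $x$.
At the other points of $Z_v$, we have $F_\omega-\Lambda\leq-\frac14$.
\item[(2)] If $x^b_t=\frac12$ for some $b$ and some $t\in J$, then
$(F_\omega-\Lambda)(x)\leq\Theta-\frac1{4\rho}\leq-1$.
\item[(3)] $F_\omega-\Lambda\leq\Theta-\frac12$ on $\Delta^k$.
\end{list}
Apply Proposition \ref{t6.1} with $f_\omega=F_\omega/\Theta$, with
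$\Lambda_q=\Lambda/\Theta$ for all $q$, and with a small $\tau$.
By (3), $X(\omega,1)$ is identified with $\{P>0\}$. Consider the Nash
equilibria in $X(\omega,1)$ in which all players of $K(\omega)$ have
full support. By (1), exactly $M_{\omega,v}$ of them come from $Z_v$,
and they lie in the same component of $\{P>0\}$ as $e_v$.
Any two vertices are separated by a hyperplane $x^b_t=\frac12$ with
$t\in J$. So by (2), different vertices lie in different components.

Thus the nonzero numbers of such equilibria in the components of
$X(\omega,1)$ form the multiset $\{M_{\omega,v}\,|\,v\in J_0^k\}$.
A homeomorphism as in Definition \ref{t2.3} (b) respects the sets
$X(\omega,1)$, the Nash equilibria and their supports. Hence the best
reply type determines this multiset for each $\omega$.
With $D:=(n+1)^k$, there are at least $M^D/D!\geq(M/D)^D$ such
multisets. By \eqref{6.1},
$$\log\Nbr\geq|\Omega|\,D\,\bigl(nk\log\ell-k\log(n+1)\bigr)
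\sim n\,d\,m\log m.$$
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{t3.1} (b):}
By \eqref{2.2} and \eqref{5.3}, it is enough to construct a large free
set. This time put
\begin{gather*}
\Theta:=(2n\ell+2)^{k(n+1)},\qquad\rho:=\frac1{4\Theta kn\ell},\\
\Gamma:=\{j\rho,\ 1-j\rho\,|\,0\leq j\leq n\ell\},\qquad
\pi(z):=\prod_{\gamma\in\Gamma}(z-\gamma).
\end{gather*}
Then $|\Gamma|=2n\ell+2$ and $\deg\pi^2=\nu$. Let $Z$ be the set of
points of $\Delta^k$ whose coordinates all lie in $\Gamma$. For each
$x\in Z$ there is a unique $v=v(x)\in J_0^k$ with
$x^b_{v_b}\geq1-n\ell\rho$ for all $b$.

{\it The payoff system.}
Hermite interpolation gives a polynomial $\varphi$ of degree at most
$\nu$ with $\varphi(0)=-1$ and with $\varphi(\gamma)=0$ and
$\varphi'(\gamma)=1$ for $\gamma\in\Gamma-\{0\}$.
Choose $\varphi_t:=\varphi$ for all $t$, and let $\NN_0$ be the set of
equilibria of the system $(\varphi(x^b_t))$.
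At a point of $Z$, the used strategies have the payoff $0$, and the
unused ones have the payoff $-1$. A tangent vector of the face in the
kernel of the Jacobian has for each player equal coordinates on his
support. Their sum is $0$, so the vector is $0$. Hence $Z$ consists of
regular equilibria. By Lemma \ref{t4.2}, $\NN_0-Z$ is compact.

{\it The separable functions.}
Let $\iota$ be a polynomial of degree less than $|\Gamma|$ which maps
$\Gamma$ bijectively to $\{0,...,|\Gamma|-1\}$. Let the weights
$w_{b,t}$, now for $t\in J_0$, run through
$1,|\Gamma|,...,|\Gamma|^{k(n+1)-1}$. Then
$$\Lambda(x):=\sum_{b,t}w_{b,t}\,\iota(x^b_t)$$
maps $Z$ injectively to $\{0,...,\Theta-1\}$.
For $\beta\in\{1,...,\log\ell\}$ let $\iota_\beta$ be the polynomial of
degree less than $|\Gamma|$ with the following values on $\Gamma$.
It is $0$ at the points $j\rho$ such that $1\leq j\leq\ell$ and the
binary digit number $\beta$ of $j-1$ is $1$. At all other points it is
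$1$. We regard the triples $q=(b,t,\beta)$ as elements of $Q$ and define
$$\Lambda_q(x):=\Lambda(x)+\Theta\,\iota_\beta(x^b_t)
+C\sum_{b',t'}\pi(x^{b'}_{t'})^2.$$
The last sum vanishes on $Z$ and is positive on the compact set
$\NN_0-Z$. Choose $C$ so large that all these $\Lambda_q$ are at least
$\Theta+1$ on $\NN_0-Z$. The remaining elements of $Q$ are not used.

{\it The multi affine functions.}
Fix $\delta>0$ and a map $\Phi$ as in Lemma \ref{t4.5} (b).
For each $\omega\in\Omega$, each $v\in J_0^k$ and each pair $(b,t)$ with
$t\in\Phi(v)^b-\{v_b\}$, choose an arbitrary number
$j(\omega,v,b,t)\in\{1,...,\ell\}$. Let $z(\omega,v)$ be the point with
the support $\Phi(v)$ which has the coordinates $j(\omega,v,b,t)\rho$
for these pairs. It lies in $Z$, and $v(z(\omega,v))=v$.
Let $f_\omega$ be the multi affine function with
$$f_\omega(e_v)=\Lambda(z(\omega,v))+\tfrac12.$$
Its values on $\Delta^k$ lie in $[0,\Theta]$. So
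$f_\omega-\Lambda_q\leq-1$ on $\NN_0-Z$.

Let $x\in Z$ and $v=v(x)$. The value $f_\omega(x)$ is a weighted mean of
the values at the vertices, in which $e_v$ has a weight of at least
$1-kn\ell\rho$. Therefore $|f_\omega(x)-f_\omega(e_v)|\leq\frac14$.
So for $q=(b,t,\beta)$, the number $(f_\omega-\Lambda_q)(x)$ differs by
at most $\frac14$ from
$$\tfrac12+\bigl(\Lambda(z(\omega,v))-\Lambda(x)
-\Theta\,\iota_\beta(x^b_t)\bigr).$$
The bracket is an integer. It is $0$ if and only if
\begin{equation}\label{7.1}
x=z(\omega,v)\qquad\textup{and}\qquad\iota_\beta(x^b_t)=0.
\end{equation}
Thus on $\NN_0$ the function $f_\omega-\Lambda_q$ has values in
$[\frac14,\frac34]$ at the points with \eqref{7.1}, and it has values
outside of $(-\frac14,\frac54)$ at all other points.

{\it The free set.}
Apply Proposition \ref{t6.1} with a small $\tau$. By Lemma \ref{t4.2},
the Nash equilibria in $X(\omega,q)$ correspond to the points
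\eqref{7.1}, and the players in $K(\omega)$ have the same supports as in
these points. For $t\in\Phi(v)^b-\{v_b\}$, let
$T(\omega,v,b,t,\beta)$ be the support which is $\Phi(v)$ on $K(\omega)$
and is $T^j(\omega,(b,t,\beta))$ for $j\notin K(\omega)$.
Each equilibrium with this support lies in $X(\omega,(b,t,\beta))$, and
$\Phi$ is injective. So our generic game $U$ has
$T(\omega,v,b,t,\beta)\in\Sigma(U)$ if and only if the binary digit
number $\beta$ of $j(\omega,v,b,t)-1$ is $1$.

These supports do not depend on the choice of the numbers
$j(\omega,v,b,t)$, and all digits can be chosen independently.
Hence the supports are pairwise distinct and form a free set.
By \eqref{6.1},
$$\Nfr\geq|\Omega|\sum_v\dim\Phi(v)\cdot\log\ell
\geq(\mu_n-\delta-o(1))\,d\,m\log m.$$
As $\delta>0$ was arbitrary, the theorem is proved.
\hfill$\Box$

\medskip
{\bf Proof of Corollary \ref{t3.2}:}
The dense set $\UU-\DD'$ meets each chamber. So it contains all best
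reply types and all families $\Sigma(U)$ of generic games.
In (a), the type is constant on each component of $\UU-\DD'$ by Lemma
\ref{t4.3}. In (b), each game in $\UU-\DD'$ has finitely many
equilibria, since they are isolated in a compact set. So Lemma
\ref{t4.2} with $Z=\NN(u)$ shows that $\Sigma(U)$ is constant on each
component. Now Theorem \ref{t3.1} gives (a) and (b).
The games with integer utilities in $[-H,H]$ have at most $(4H+1)^d$
tuples of differences. Together with Theorem \ref{t3.1} (a), this gives
(c).
\hfill$\Box$

\begin{remarks}\label{t7.1}
(i) Consider the open set of games all of whose equilibria are regular.
It contains $\UU-\DD$. So its number of components lies between $\Nsu$
and $\Nch$. Theorem \ref{t3.1} gives the order $d\,m\log m$ of the
logarithm of this number. We do not know the constant, which lies
between $\mu_n$ and $n$ if it exists.

(ii) The construction needs many players. It says nothing about small
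formats or about the case where $m$ is fixed and $n$ tends to infinity.
\end{remarks}

\end{document}
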